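\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Cs}{\mathcal C}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infeasible Frequency Bands of Pareto-Improving Damping Control of Forced Oscillations: One and Several Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control input is Pareto-improving for a forced oscillation if it lowers some nodal amplitude and raises none. Wang et al. recently proved that, in a connected linear swing network with positive inertia and damping, a single actuator away from the source fails this criterion at some unspecified frequency. This paper locates such frequencies and shows when they form bands. Under the same assumptions, their number is at least the source--actuator distance in the Kron-reduced network, and one of them lies below an explicit bound that does not involve the network size. They form a finite set if the source and the actuator are the two ends of a bridge, and otherwise include an interval for almost all inertias and dampings. More is proved when every machine is attached by one reactance to a connected bus network. A single actuator then fails at every frequency above a threshold given by machine data alone. Any number of coordinated actuators also fail at all sufficiently high frequencies, provided that their damping-to-inertia ratios are close enough and that each actuator bus can be reached from the source without meeting another. Without these two provisos, the relative reduction in a Pareto improvement is still $O(\omega^{-2})$ as the frequency $\omega$ grows.
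\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{orced} oscillations are driven by a periodic disturbance and can spread from one faulty device over an entire interconnection~\cite{nerc}. Until that device is found and removed, other devices can modulate their active power to oppose the oscillation~\cite{trudnowski}. The response to such an injection adds to the forced response with a different phase at each node. A reduction at one location may therefore be accompanied by an increase at another.

Tradeoffs of this kind have been studied in several fields. In sound and vibration control, the inputs that minimize total power are determined by the real part of an impedance or mobility matrix~\cite{elliott,pavic}. Ubaid \emph{et al.}~\cite{ubaid} used a geometric design method to attenuate vibration at several points with few actuators. Pates and Yamamoto~\cite{pates} and Feng~\cite{feng} derived Bode-type tradeoffs between frequency bands for string networks and for data centers, respectively. Lebon \emph{et al.}~\cite{lebon} found the fewest actuators that decouple selected nodes of a swing network from a disturbance. Xiao \emph{et al.}~\cite{xiao} showed that added passive damping can amplify individual line flows.

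The closest work is that of Wang \emph{et al.}~\cite{wang}, who require the control to lower one nodal amplitude without raising any other. Their main theorem states that, for every swing network and every single actuator at a node other than the source, at least one positive frequency admits no such \emph{Pareto improvement}. When the source--actuator transfer function has no imaginary-axis zeros, they obtain at least $\ell+z_+$ such frequencies, where $\ell$ is the graph distance and $z_+$ counts right-half-plane zeros. They also give a three-node network in which two actuators succeed at every frequency.

Three questions remain after these results. The infeasible frequency is not located, so it could lie far above the electromechanical range. The argument yields only finitely many frequencies, which an actual disturbance would almost never hit. Finally, the three-node network has no buses apart from the machines themselves, and it is unclear whether additional actuators help as much in the classical multimachine model.

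We address these questions in the model of~\cite{wang} and make three contributions.
\begin{enumerate}
\item With no additional assumption, a single actuator has at least $\ell$ infeasible frequencies. One lies below $\sqrt3(\nu+\gamma/2)$, where $\nu^2$ and $\gamma$ are the largest nodal stiffness-to-inertia and damping-to-inertia ratios. Unless the source and the actuator are the ends of a bridge, a whole band is infeasible for almost all inertias and dampings (Theorem~\ref{thm:main}).
\item If each machine is attached by one reactance to a connected bus network, a single actuator fails on a half-line of frequencies for all parameter values. The threshold is explicit and does not depend on the bus network (Theorem~\ref{thm:halfline}).
\item In the same class of grids, the limitation extends to any number of actuators. A half-line is infeasible under a placement condition and a condition on the damping ratios. Without these conditions, the achievable relative reduction is $O(\omega^{-2})$ (Theorem~\ref{thm:multi}).
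\end{enumerate}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cone} derives a high-frequency feasibility test. Sections~\ref{sec:single} and~\ref{sec:multi} treat one and several actuators. Section~\ref{sec:case} applies the results to the benchmark of~\cite{wang}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and summarize them, and the appendices prove two auxiliary lemmas.

\section{Model and Infeasible Frequencies}\label{sec:model}

\subsection{Grid Model}
The full network is a connected graph with positive edge weights and Laplacian $\mathcal L$. Its nodes form a set $\V$ of $n\geq2$ dynamic nodes, or machines, and a possibly empty set $\A$ of eliminated nodes, or buses. Kron reduction~\cite{kron} gives the bus angles $\theta_\A=T\theta$ and the reduced Laplacian $L$:
\begin{equation}
 T=-\mathcal L_{\A\A}^{-1}\mathcal L_{\A\V},\qquad
 L=\mathcal L_{\V\V}+\mathcal L_{\V\A}T .
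\end{equation}
Write $w_{ik}=-L_{ik}$ for $i\neq k$.

We use a standard property of connected Laplacians. Every proper principal submatrix is positive definite. Its inverse is entrywise nonnegative, and an entry is positive exactly when the two nodes are connected within the corresponding node set. Hence $w_{ik}\geq0$ and $T_{ik}\geq0$, and each is positive exactly when some path from $i$ to $k$ has all its interior nodes in $\A$.

A disturbance enters at $s\in\V$, and actuators occupy a nonempty set $\Cs\subseteq\V\setminus\{s\}$. The linearized swing equations are
\begin{equation}\label{eq:swing}
 M\ddot\theta+D\dot\theta+L\theta=e_sq(t)+\sum_{c\in\Cs}e_cu_c(t),
\end{equation}
with $M=\diag(m_i)\succ0$ and $D=\diag(d_i)\succ0$. Put $\gamma_i=d_i/m_i$. Some of the results concern the following classical multimachine structure.

\begin{definition}[Terminal form]\label{def:terminal}
A grid is in \emph{terminal form} if the buses induce a connected subnetwork and every machine $i$ has exactly one edge, which leads to a bus $i'$. We call $i'$ the terminal of $i$, denote the weight of this edge by $\kappa_i$, and call $\omega_i=\sqrt{\kappa_i/m_i}$ the local frequency of $i$.
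\end{definition}

In terminal form,
\begin{equation}\label{eq:terminal}
 (L\theta)_i=\kappa_i(\theta_i-\theta_{i'}).
\end{equation}
All entries of $T$ are then positive, and $w_{ik}=\kappa_iT_{i'k}>0$.

\subsection{Frequency Response}
Let $Q(p)=Mp^2+Dp+L$ and $H(p)=Q(p)^{-1}=[h_{ik}(p)]$.

\begin{lemma}[{\cite[Lemma 1]{wang}}]\label{lem:basic}
For $\omega>0$, all principal submatrices of $Q(\jj\omega)$ are nonsingular. The matrix $H(\jj\omega)$ is symmetric, and
\begin{equation}\label{eq:imag}
 \Ima H(\jj\omega)=-\omega H(\jj\omega)^*DH(\jj\omega)\prec0 .
\end{equation}
\end{lemma}

By~\eqref{eq:imag}, the principal submatrices of $H(\jj\omega)$ are nonsingular as well. Normalize the source phasor to one, and let $U=(U_c)_{c\in\Cs}$ collect the control phasors. The response is
\begin{equation}
 Y=a+\Delta,\qquad a=H(\jj\omega)e_s,\qquad
 \Delta=\sum_{c\in\Cs}H(\jj\omega)e_cU_c .
\end{equation}
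These vectors are extended to the buses through $T$. In products with $n\times n$ matrices, only their entries on $\V$ are meant.

For a single actuator $c$, put $b=H(\jj\omega)e_c$, extended in the same way, and $P_i=\bar a_ib_i$. The $(s,c)$ entry of~\eqref{eq:imag} reads
\begin{equation}\label{eq:balance}
 \omega\sum_{i\in\V}d_iP_i=-\Ima h_{sc}(\jj\omega).
\end{equation}

\subsection{The Infeasible Set}
\begin{definition}\label{def:pareto}
Following~\cite{wang}, $U$ is a \emph{Pareto improvement} if $|Y_i|\leq|a_i|$ for all $i\in\V\cup\A$, with at least one strict inequality. The \emph{infeasible set} $\Sigma$ consists of the frequencies $\omega>0$ at which no Pareto improvement exists.
\end{definition}

The next lemma is the half-plane test of~\cite{wang}, written for any number of actuators.

\begin{lemma}\label{lem:test}
A frequency lies outside $\Sigma$ if and only if some $U\neq0$ satisfies $\Rea(\bar a_i\Delta_i)<0$ at every node where $\Delta_i\neq0$.
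\end{lemma}

\begin{IEEEproof}
Necessity follows from
\begin{equation}\label{eq:expand}
 |Y_i|^2-|a_i|^2=2\Rea(\bar a_i\Delta_i)+|\Delta_i|^2 .
\end{equation}
Conversely, such a $U$ has $\Delta\neq0$, and~\eqref{eq:expand} shows that its small positive multiples are Pareto improvements.
\end{IEEEproof}

\section{Conditions for Pareto Improvement at High Frequencies}\label{sec:cone}

This section gives a test that applies to any number of actuators. For $i\notin\Cs\cup\{s\}$ and $k\in\Cs\cup\{s\}$, let $t_{ik}=T_{ik}$ if $i$ is a bus and $t_{ik}=w_{ik}$ if $i$ is a machine. Let $\mathcal W$ be the set of these nodes $i$ with $t_{is}>0$. Define the vectors
\begin{equation}\label{eq:g}
 t_i=(t_{ic})_{c\in\Cs},\qquad
 g=\bigl(w_{sc}(1+\gamma_s/\gamma_c)\bigr)_{c\in\Cs},
\end{equation}
and let $\mathcal K\subseteq\mathbb R^{\Cs}$ be the cone of nonnegative combinations of the $t_i$, $i\in\mathcal W$.

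\begin{theorem}[Cone test]\label{thm:cone}
Suppose that $w_{sc}>0$ for all $c\in\Cs$.
\begin{enumerate}
\item If $g$ is an interior point of $\mathcal K$, then all sufficiently large frequencies belong to $\Sigma$.
\item If $g\notin\mathcal K$, and every node $i\notin\Cs\cup\{s\}$ has $t_{is}>0$ and $t_i\neq0$, then $\Sigma$ is bounded.
\end{enumerate}
\end{theorem}

In terminal form the positivity assumptions hold automatically, so the test is conclusive unless $g$ lies on the boundary of $\mathcal K$.

\begin{IEEEproof}
Put $\eps=1/\omega$ and $v_c=\Delta_c/a_s$ for $c\in\Cs$. Since $a_s=h_{ss}\neq0$ and $H_{\Cs\Cs}$ is nonsingular, the map $U\mapsto v$ is a linear bijection. Implied constants below depend only on the grid.

Each principal submatrix of $Q(\jj\omega)$ has an inverse of order $\eps^2$. The rows of $Qa=e_s$ other than $s$ therefore give $a_k/a_s=O(\eps^2)$ for machines $k\neq s$. Likewise, $\Delta_k/a_s=O(\eps^2\|v\|)$ for machines $k\notin\Cs$. Substituting these estimates into the same rows yields
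\begin{equation}
 Q_{ii}\frac{a_i}{a_s}=w_{is}+O(\eps^2)\quad(i\neq s),\qquad
 Q_{ii}\frac{\Delta_i}{a_s}=\sum_{c\in\Cs}w_{ic}v_c+O(\eps^2\|v\|)\quad(i\notin\Cs).
\end{equation}
At a bus, the same formulas hold with $T$ in place of $w$ and without the factor $Q_{ii}$. Moreover, $Q_{ii}=-m_i\eps^{-2}(1-\jj\gamma_i\eps+O(\eps^2))$. For large $\omega$, the ratios $r_i=\Delta_i/a_i$ are thus defined on $\Cs\cup\{s\}\cup\mathcal W$ and satisfy
\begin{align}
 r_c&=-\frac{m_c}{\eps^2w_{sc}}\Bigl[(1-\jj\gamma_c\eps)v_c+O(\eps^2\|v\|)\Bigr],&&c\in\Cs,\label{eq:rc}\\
 r_s&=-\frac{\eps^2}{m_s}\Bigl[(1+\jj\gamma_s\eps)\sum_{c\in\Cs}w_{sc}v_c+O(\eps^2\|v\|)\Bigr],\label{eq:rs}\\
 r_i&=\frac1{t_{is}}\Bigl[t_i^{\mathsf T}v+O(\eps^2\|v\|)\Bigr],&&i\in\mathcal W.\label{eq:ri}
\end{align}

Write $v=\eps x+\jj y$ with real $x,y$. Each $\Rea r_k$ is then a positive multiple of $F_k(x,y)+O(\eps\|(x,y)\|)$, where
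\begin{equation}
 F_c=-(x_c+\gamma_cy_c),\qquad
 F_s=-\sum_{c\in\Cs}w_{sc}(x_c-\gamma_sy_c),\qquad
 F_i=t_i^{\mathsf T}x .
\end{equation}
These linear forms obey
\begin{equation}\label{eq:forms}
 F_s+\sum_{c\in\Cs}\frac{\gamma_sw_{sc}}{\gamma_c}F_c=-g^{\mathsf T}x .
\end{equation}

\emph{Part 1.} Suppose that Pareto improvements exist along a sequence $\omega\to\infty$. Normalize the corresponding pairs $(x,y)$ to unit length and pass to a convergent subsequence. The limit is nonzero and makes every $F_k\leq0$. Thus $t^{\mathsf T}x\leq0$ for all $t\in\mathcal K$, while $g^{\mathsf T}x\geq0$ by~\eqref{eq:forms}. Taking $t=g+\delta x$ with small $\delta>0$ shows that $x=0$. Then~\eqref{eq:forms} forces every $F_c=0$, so $y=0$, a contradiction.

\emph{Part 2.} By Farkas' lemma, some $x$ has $g^{\mathsf T}x>0$ and $t_i^{\mathsf T}x\leq0$ for all $i\in\mathcal W$. Each $t_i$ is nonnegative and nonzero. Lowering all entries of $x$ slightly therefore makes every $F_i<0$ and keeps $g^{\mathsf T}x>0$. Choose $y$ so that every $F_c$ is negative and close to zero. Then $F_s<0$ by~\eqref{eq:forms}. For large $\omega$, the input corresponding to $v=\eps x+\jj y$ gives $\Rea r_k<0$ at every node, and Lemma~\ref{lem:test} applies.
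\end{IEEEproof}

\section{Location and Extent of the Single-Actuator Limit}\label{sec:single}

Throughout this section $\Cs=\{c\}$, and $\ell\geq1$ is the distance from $s$ to $c$ in the reduced network. Set
\begin{equation}
 \nu=\max_{i\in\V}\sqrt{L_{ii}/m_i},\qquad
 \gamma=\max_{i\in\V}\gamma_i,\qquad
 \sigma=\nu+\gamma/2 .
\end{equation}
A \emph{crossing} is a frequency $\omega>0$ at which $\Ima h_{sc}(\jj\omega)$ changes sign. A \emph{bridge} is an edge whose removal disconnects the full network. ``Almost every $(M,D)$'' refers to Lebesgue measure on the $2n$ positive coefficients, with the edge weights fixed.

\begin{theorem}[Quantitative single-actuator limitation]\label{thm:main}
For every grid~\eqref{eq:swing} and all distinct $s,c\in\V$, the following statements hold.
\begin{enumerate}
\item Every crossing belongs to $\Sigma$. At a crossing, every $U$ satisfies
\begin{equation}\label{eq:pyth}
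 \sum_{i\in\V}d_i|Y_i|^2=\sum_{i\in\V}d_i|a_i|^2+|U|^2\sum_{i\in\V}d_i|b_i|^2 .
\end{equation}
\item There are at least $\ell$ crossings. At least one lies in $(0,\sqrt3\,\sigma)$, and at least $\lceil\ell/2\rceil$ lie in $(0,3\sigma)$.
\item If the reduced network has a path from $s$ to $c$ through a third machine, then for almost every $(M,D)$ each crossing is an interior point of $\Sigma$.
\item If $\{s,c\}$ is a bridge, then $\Sigma$ is finite. In every other case, $\Sigma$ contains an open interval for almost every $(M,D)$.
\end{enumerate}
\end{theorem}

Part 1 is the network form of a known fact from active vibration control: a secondary force cannot reduce the total power when the real part of the transfer mobility vanishes~\cite{elliott,pavic}. Parts 2--4 count these frequencies, locate them, and determine when bands occur.

\subsection{Analytic Facts Used in the Proof}
\begin{lemma}[Comparison with the real axis]\label{lem:compare}
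The function $f(p)=ph_{sc}(p)$ has no poles in $\Rea p\geq0$, and $f(0)>0$. Moreover, $h_{sc}(\sigma)>0$. If $\vartheta\geq1$ and $|Q_{ii}(p)|\geq\vartheta Q_{ii}(\sigma)$ for all $i\in\V$, then
\begin{equation}\label{eq:compare}
 |h_{sc}(p)|\leq\vartheta^{-\ell-1}h_{sc}(\sigma).
\end{equation}
In particular, $f(p)=O(|p|^{-2\ell-1})$ as $|p|\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:compare}. We also need two classical relations, the resistance integral and the Poisson formula~\cite{bode}. If $\psi$ is a real rational function with no poles in $\Rea p\geq0$ and $\psi(p)=O(|p|^{-2})$, then
\begin{equation}\label{eq:bode}
 \int_0^\infty\Rea\psi(\jj\omega)\,d\omega=0,\qquad
 \psi(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma\Rea\psi(\jj\omega)}{\sigma^2+\omega^2}\,d\omega .
\end{equation}
Together they give
\begin{equation}\label{eq:poisson}
 \sigma\psi(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega^2}{\sigma^2+\omega^2}\Rea\psi(\jj\omega)\,d\omega .
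\end{equation}

Finally, let $\J=\V\setminus\{s,c\}$, and write the Schur complement of $Q$ on $\{s,c\}$ as
\begin{equation}\label{eq:schur}
 \begin{bmatrix}A&-W\\-W&B\end{bmatrix}
 =\begin{bmatrix}h_{ss}&h_{sc}\\h_{sc}&h_{cc}\end{bmatrix}^{-1},\qquad
 W=w_{sc}+L_{s\J}Q_{\J\J}^{-1}L_{\J c}.
\end{equation}
Inverting this matrix at $p=\jj\omega$ shows that, whenever $W\neq0$,
\begin{equation}\label{eq:twoport}
 h_{sc}=\frac{W}{AB-W^2},\qquad
 P_c\bar P_s=|h_{sc}|^4\frac{AB}{W^2}=|h_{sc}|^4\Bigl(1+\frac1{h_{sc}W}\Bigr).
\end{equation}

\begin{lemma}[Generic nondegeneracy]\label{lem:generic}
Suppose that the reduced network has a path from $s$ to $c$ through a third machine. For almost every $(M,D)$, there is no $\omega>0$ at which $h_{sc}(\jj\omega)$ and $W(\jj\omega)$ are both real.
\end{lemma}

The proof is in Appendix~\ref{app:generic}.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
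\emph{Part 1.} At a crossing,~\eqref{eq:balance} gives $\sum_id_iP_i=0$. Summing~\eqref{eq:expand} with weights $d_i$ proves~\eqref{eq:pyth}. Since $b\neq0$, every $U\neq0$ raises some amplitude.

\emph{Part 2.} The function $\Rea f(\jj\omega)=-\omega\Ima h_{sc}(\jj\omega)$ is rational in $\omega$ and positive at zero, so there are finitely many crossings. Fix $\Omega\in(0,\infty]$, let $\xi_1,\ldots,\xi_k$ be all the crossings in $(0,\Omega)$, and define
\begin{equation}
 \psi(p)=f(p)\prod_{l=1}^k(p^2+\xi_l^2).
\end{equation}
Then $\Rea\psi(\jj\omega)$ is nonnegative on $(0,\Omega)$ and positive near zero, and $\psi(\sigma)>0$. If $k\leq\ell-1$, Lemma~\ref{lem:compare} gives $\psi(p)=O(|p|^{-3})$, so~\eqref{eq:bode} and~\eqref{eq:poisson} apply. For $\Omega=\infty$, this contradicts the first relation in~\eqref{eq:bode}. Hence there are at least $\ell$ crossings.

To locate them, we exclude the two cases
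\begin{equation}
 \text{(i) }\ \Omega=\sqrt3\,\sigma,\ k=0,\qquad\qquad
 \text{(ii) }\ \Omega=3\sigma,\ 2k\leq\ell-1 .
\end{equation}
Put $S=\sigma^2+\gamma\sigma+\nu^2$ and $\vartheta(\omega)=(\omega^2-\nu^2)/S$. Then
\begin{equation}\label{eq:S}
 S+\nu^2=\sigma^2+2\nu^2+\gamma\nu+\gamma^2/2\leq3\sigma^2 .
\end{equation}
Let $\omega\geq\Omega$. In both cases~\eqref{eq:S} gives $\vartheta\geq1$, and
\begin{equation}
 |Q_{ii}(\jj\omega)|\geq m_i(\omega^2-\nu^2)=\vartheta m_iS\geq\vartheta Q_{ii}(\sigma).
\end{equation}
In case (ii) we also have $\omega^2-\nu^2\geq(\omega/\sigma)(3\sigma^2-\nu^2)$, so $\vartheta\geq\omega/\sigma$. Now use~\eqref{eq:compare} and $|\xi_l^2-\omega^2|/(\xi_l^2+\sigma^2)\leq\omega^2/\sigma^2$. In both cases,
\begin{equation}
 \frac{|\psi(\jj\omega)|}{\psi(\sigma)}
 \leq\Bigl(\frac\omega\sigma\Bigr)^{2k+1}\vartheta^{-\ell-1}
 \leq\frac{\omega}{\sigma\vartheta^2}.
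\end{equation}
The interval $(0,\Omega)$ contributes a nonpositive amount to the right side of~\eqref{eq:poisson}. Dividing that equation by $\psi(\sigma)$ therefore yields
\begin{equation}
 \sigma\leq\frac2{\pi\sigma}\int_\Omega^\infty\frac{\omega\,d\omega}{\vartheta(\omega)^2}
 =\frac{S}{\pi\sigma\vartheta(\Omega)}\leq\frac3\pi\,\sigma ,
\end{equation}
which is false. Both cases are excluded.

\emph{Part 3.} Take $(M,D)$ as in Lemma~\ref{lem:generic}, and let $\xi$ be a crossing. At $\xi$, $h_{sc}$ is real and $W$ is not. By~\eqref{eq:twoport}, $P_s$ and $P_c$ are linearly independent over $\mathbb R$. For $\omega$ near $\xi$, the equation
\begin{equation}
 \delta_sP_s+\delta_cP_c=-\sum_{i\in\V}d_iP_i
\end{equation}
thus has a continuous real solution $(\delta_s,\delta_c)$, which vanishes at $\xi$. Adding it to $(d_s,d_c)$ gives positive weights $\lambda_i$ with $\sum_{i\in\V}\lambda_iP_i=0$ at each frequency in a neighborhood of $\xi$. There~\eqref{eq:pyth} holds with $\lambda_i$ in place of $d_i$, so the neighborhood lies in $\Sigma$.

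\emph{Part 4.} Suppose that $\{s,c\}$ is not a bridge. The full network then has a path from $s$ to $c$ with an interior node. If some interior node is a machine, parts 2 and 3 give the interval. Otherwise $w_{sc}>0$, and an interior bus $i$ has $T_{is},T_{ic}>0$. Then $\mathcal K=[0,\infty)$ and $g>0$, so Theorem~\ref{thm:cone} gives an infeasible half-line for all $(M,D)$.

Now let $\{s,c\}$ be a bridge. At the machines on the side of $s$, other than $s$ itself, $a$ and $b$ solve the same unforced equations, with boundary values $a_s$ and $b_s$. By Lemma~\ref{lem:basic}, $(a_i,b_i)=\phi_i(a_s,b_s)$ there for some scalars $\phi_i$. This extends through $T$ to the buses on that side. Thus each node on the side of $s$ either is unaffected by the control or has $P_i$ equal to a positive multiple of $P_s$. The same holds on the other side with $P_c$.

Also $W=w_{sc}>0$. Wherever $AB$ is not real,~\eqref{eq:twoport} shows that $P_s$ and $P_c$ are independent over $\mathbb R$. Some $U$ then makes both $\Rea(P_sU)$ and $\Rea(P_cU)$ negative, and $\omega\notin\Sigma$ by Lemma~\ref{lem:test}. Hence $\Sigma$ is contained in the zero set of
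\begin{equation}
 \Ima\{A(\jj\omega)B(\jj\omega)\}=-(m_sd_c+m_cd_s)\omega^3+O(\omega^2).
\end{equation}
This is a nonzero rational function, so $\Sigma$ is finite.
\end{IEEEproof}

For two equal machines joined by a single edge, $AB$ is real only at $\omega=\nu$, so $\Sigma=\{\nu\}$. The bound $\sqrt3\,\sigma$ is therefore within a factor $\sqrt3$ of the best possible one as $\gamma\to0$.

\subsection{An Explicit Infeasible Half-Line}
In terminal form, the half-line supplied by Theorem~\ref{thm:cone} can be made explicit and uniform over all bus networks.

\begin{theorem}[Network-independent threshold]\label{thm:halfline}
In a grid in terminal form with one actuator $c$, the set $\Sigma$ contains every $\omega>0$ with
\begin{equation}\label{eq:threshold}
 \omega^2\geq\max_{i\in\V}\ \omega_i^2\Bigl(1+\frac{\gamma_i}{\min\{\gamma_s,\gamma_c\}}\Bigr).
\end{equation}
If all machines have the same $\gamma_i$ and the same local frequency $\omega_0$, then $\Sigma\supseteq[\omega_0,\infty)$. No frequency below $\omega_0$ is infeasible for all such grids.
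\end{theorem}

\begin{IEEEproof}
Put $z_i=\kappa_i-m_i\omega^2+\jj\omega d_i$. By~\eqref{eq:terminal}, the injection at machine $i$ equals $z_iY_i-\kappa_iY_{i'}$. The angles $\alpha_i=\arg z_i$ and $\eta_i=\arg(1-\kappa_i/z_i)$ lie in $(0,\pi)$, and
\begin{equation}
 \cot(\pi-\alpha_i)=\frac{\omega^2-\omega_i^2}{\gamma_i\omega},\qquad
 \cot\eta_i=\frac{\omega(\omega^2-\omega_i^2+\gamma_i^2)}{\gamma_i\omega_i^2}.
\end{equation}
Either hypothesis implies
\begin{equation}\label{eq:angles}
 \alpha_k\geq\pi/2,\qquad \alpha_k+\eta_i\leq\pi
 \qquad\text{for }k\in\{s,c\},\ i\in\V .
\end{equation}
The first inequality is $\omega\geq\omega_k$. The second is equivalent to
$\gamma_k\omega^2(\omega^2-\omega_i^2+\gamma_i^2)\geq\gamma_i\omega_i^2(\omega^2-\omega_k^2)$.
Under~\eqref{eq:threshold}, the left side is at least $\gamma_i\omega_i^2\omega^2$. For equal machine data, the inequality reduces to $(\omega^2-\omega_0^2)^2+\gamma^2\omega^2\geq0$.

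Assume~\eqref{eq:angles} and suppose that $\omega\notin\Sigma$. By Lemma~\ref{lem:test}, an open half-plane $\mathbb K=\{P:\Rea(PU)<0\}$ contains every nonzero $P_i$. It contains $P_c$ because $b_c\neq0$. In particular, $h=h_{sc}(\jj\omega)=a_c=b_s$ is nonzero.

We first compare $P_c$ with $P_{c'}$. Let $\mathcal L_0$ be the Laplacian of the bus network. The bus equations are $\mathcal L_0b_\A+\sum_{i\in\V}\kappa_i(b_{i'}-b_i)e_{i'}=0$. Multiply them by $b_\A^*$ and use $b_i=\kappa_ib_{i'}/z_i$ for $i\neq c$ to obtain
\begin{equation}
 \kappa_cb_c\bar b_{c'}=\kappa_c|b_{c'}|^2+b_\A^*\mathcal L_0b_\A
 +\sum_{i\in\V\setminus\{c\}}\kappa_i\Bigl(1-\frac{\kappa_i}{z_i}\Bigr)|b_{i'}|^2 .
\end{equation}
All terms on the right lie in the convex sector of arguments $[0,\pi-\alpha_c]$. The term with $i=s$ is nonzero, since $b_{s'}=z_sh/\kappa_s$. Thus $b_c\bar b_{c'}$ is a nonzero point of that sector. From $a_{c'}=z_ch/\kappa_c$ we get
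\begin{equation}
 P_c\bar P_{c'}=|h|^2z_c\,b_c\bar b_{c'}/\kappa_c .
\end{equation}
Hence $P_{c'}\neq0$, and $P_c$ leads $P_{c'}$ by an angle in $[\alpha_c,\pi]$. Both points lie in $\mathbb K$, so this angle is less than $\pi$ and the sector between them lies in $\mathbb K$.

Next, use $1=z_cb_c-\kappa_cb_{c'}$ and $2\omega d_c+\jj z_c=\jj\bar z_c$. With $\chi=\alpha_c-\pi/2\in[0,\alpha_c]$,
\begin{equation}
 2\omega d_cP_c+\jj\bar h
 =\jj\bar z_cP_c-\frac{\jj\kappa_c^2}{\bar z_c}P_{c'}
 =|z_c|e^{-\jj\chi}P_c+\frac{\kappa_c^2}{|z_c|}e^{\jj\chi}P_{c'} .
\end{equation}
Both terms on the right lie in the sector between $P_{c'}$ and $P_c$. Therefore $2\omega d_cP_c+\jj\bar h\in\mathbb K$.

Exchanging $s$ and $c$ conjugates every $P_i$ and leaves $h$ unchanged. The same argument in the conjugate half-plane gives $2\omega d_sP_s-\jj h\in\mathbb K$. Adding these two points and the terms $2\omega d_iP_i$ of the remaining machines shows that
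\begin{equation}
 2\omega\sum_{i\in\V}d_iP_i+2\Ima h\in\mathbb K .
\end{equation}
This number is zero by~\eqref{eq:balance}, a contradiction.

For the last assertion, rescale time so that $\omega_0=1$, and fix $\omega<1$. Take two machines with $m_i=\kappa_i=1$ and $d_i=\gamma$. Join their terminals by an edge whose weight $w$ satisfies $\tau:=1/(1+2w)=1-\omega^2$. With $z=z_s=z_c$, the in-phase and antiphase gains are $G_+=1/(z-1)$ and $G_-=1/(z-\tau)$. Then $4\Rea P_i$ equals $|G_+|^2-|G_-|^2$ at the machines and $|G_+|^2-\tau^2|G_-|^2$ at the terminals. Since $|G_+|<\omega^{-2}$ and $|G_-|=1/(\gamma\omega)$, both values are negative when $\gamma<\tau\omega$. Lemma~\ref{lem:test} with $U=1$ gives $\omega\notin\Sigma$.
\end{IEEEproof}

\section{Limits of Multi-Actuator Control}\label{sec:multi}

We now allow any number of actuators, up to all $n-1$ machines other than the source. In terminal form, call the actuators \emph{unshielded} if, for each $c\in\Cs$, some path of buses from $s'$ to $c'$ contains the terminal of no other actuator. This holds, for example, when each actuator has its own terminal and reaches the other buses through a single step-up transformer.

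\begin{theorem}[Multi-actuator limitation]\label{thm:multi}
Consider a grid in terminal form and any nonempty $\Cs\subseteq\V\setminus\{s\}$.
\begin{enumerate}
\item There is a constant $K$, depending on the grid, such that for all sufficiently large $\omega$ every Pareto improvement satisfies $|Y_i|\geq(1-K/\omega^2)|a_i|$ at every node.
\item Suppose that the actuators are unshielded. There is $\rho>1$, independent of $M$ and $D$, such that $\Sigma$ contains all sufficiently large frequencies whenever
\begin{equation}\label{eq:spread}
 \max_{c\in\Cs}(1+\gamma_s/\gamma_c)\leq\rho\min_{c\in\Cs}(1+\gamma_s/\gamma_c).
\end{equation}
In particular, this holds if the actuators have a common $\gamma_c$, or if every ratio $\gamma_s/\gamma_c$ is at most $\rho-1$.
\item If the source and all actuators have the same local frequency $\omega_0$, then $\omega_0\in\Sigma$ for every placement and all dampings. At $\omega_0$, for each $U$ some node has $Y_i\neq0$ and
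\begin{equation}\label{eq:amplify}
 |Y_i|^2\geq\Bigl(1+\sum_{c\in\Cs}\frac{d_s}{d_c}|U_c|^2\Bigr)|a_i|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part 1.} The expansions~\eqref{eq:rc}--\eqref{eq:ri} now cover all nodes. For a Pareto improvement,~\eqref{eq:expand} gives $-\Rea r_i\geq|r_i|^2/2$. Let $R=\max_{c\in\Cs}|r_c|$. By~\eqref{eq:rc},
\begin{equation}
 v_c=-\eps^2\frac{w_{sc}}{m_c}\bigl(r_c+O(\eps R)\bigr).
\end{equation}
Insert this into~\eqref{eq:ri} for any bus $i$. The inequality $\Rea r_i\leq0$ becomes
\begin{equation}
 \sum_{c\in\Cs}\frac{T_{ic}w_{sc}}{m_c}(-\Rea r_c)\leq O(\eps R).
\end{equation}
The coefficients are positive and every $-\Rea r_c$ is nonnegative, so $\Rea r_c=O(\eps R)$. It follows that $R^2=O(\eps R)$, hence $R=O(\eps)$ and $\Rea r_c=O(\eps^2)$. At the other nodes,~\eqref{eq:rs} and~\eqref{eq:ri} give $r_i=O(\eps^3)$. The claim follows from $|Y_i|/|a_i|\geq1+\Rea r_i$.

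\emph{Part 2.} We show that $g_0=(w_{sc})_{c\in\Cs}=\kappa_st_{s'}$ is an interior point of $\mathcal K$. This is clear for one actuator. For two or more unshielded actuators, the terminals $c'$ are distinct and differ from $s'$. Let $\Cs'$ be the set of these terminals, and put $\mathcal B=\A\setminus\Cs'$. The matrix
\begin{equation}
 T_{\Cs'\Cs}=(\mathcal L_{\A\A}^{-1})_{\Cs'\Cs'}\diag(\kappa_c)
\end{equation}
is a product of positive definite matrices, so its rows $t_{c'}$ form a basis of $\mathbb R^{\Cs}$. Since $\mathcal L_{\mathcal B\Cs}=0$, the equation $\mathcal L_{\A\A}T=-\mathcal L_{\A\V}$ gives
\begin{equation}
 T_{\mathcal B\Cs}=\Pi\,T_{\Cs'\Cs},\qquad
 \Pi=-\mathcal L_{\mathcal B\mathcal B}^{-1}\mathcal L_{\mathcal B\Cs'} .
\end{equation}
For each $c$, the bus $s'$ is connected within $\mathcal B$ to a neighbor of $c'$, so $\Pi_{s'c'}>0$. Thus $g_0$ is a strictly positive combination of a basis contained in $\mathcal K$, and is an interior point.

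Under~\eqref{eq:spread}, a positive multiple of $g$ lies entrywise between $g_0$ and $\rho g_0$. If $\rho$ is close enough to one, $g$ is therefore interior as well, and Theorem~\ref{thm:cone} applies. Neither $g_0$ nor $\mathcal K$ depends on $M$ or $D$.

\emph{Part 3.} Write $Q(\jj\omega)=X+\jj\omega D$, where $X=L-\omega^2M$ is real and symmetric. Then
\begin{equation}
 Q^*D^{-1}Q=XD^{-1}X+\omega^2D .
\end{equation}
This is the power balance of a lossless multiport with resistive terminations, familiar from scattering theory~\cite{belevitch}. Evaluate both quadratic forms at $Y$. At machines without an injection, $(XY)_i=-\jj\omega d_iY_i$. With $\mathcal S=\Cs\cup\{s\}$, we obtain
\begin{equation}\label{eq:energy}
 \frac1{d_s}+\sum_{c\in\Cs}\frac{|U_c|^2}{d_c}
 =\sum_{i\in\mathcal S}\Bigl(\omega^2d_i|Y_i|^2+\frac{|(XY)_i|^2}{d_i}\Bigr)
 +2\omega^2\sum_{i\in\V\setminus\mathcal S}d_i|Y_i|^2 .
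\end{equation}
By~\eqref{eq:terminal},
\begin{equation}\label{eq:point}
 (XY)_i=-m_i\omega^2\bigl[(1-\tau_i)Y_i+\tau_iY_{i'}\bigr],\qquad
 \tau_i=\omega_i^2/\omega^2 .
\end{equation}
At $\omega_0$ we have $\tau_i=1$ on $\mathcal S$. The right side of~\eqref{eq:energy} is then a sum $\sum_i\lambda_i|Y_i|^2$ over machines and buses, with weights $\lambda_i\geq0$ that do not depend on $U$. Comparison with $U=0$ gives
\begin{equation}
 \sum_i\lambda_i|Y_i|^2=\Bigl(1+\sum_{c\in\Cs}\frac{d_s}{d_c}|U_c|^2\Bigr)\sum_i\lambda_i|a_i|^2>0 .
\end{equation}
Hence~\eqref{eq:amplify} holds at some node with $Y_i\neq0$. If $U\neq0$, the amplitude at that node increases.
\end{IEEEproof}

The restrictions on placement and machine data disappear if the angle is also monitored along the machine reactances. Assign the phasor $(1-\tau)Y_i+\tau Y_{i'}$ to the point at fraction $\tau\in[0,1]$ of the edge from $i$ to $i'$.

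\begin{corollary}[Monitoring along the reactances]\label{cor:points}
In terminal form, let $\omega\geq\omega_i$ for all $i\in\Cs\cup\{s\}$. Then every $U\neq0$ raises the amplitude at a machine or at a point on the edge of the source or of an actuator.
\end{corollary}

\begin{IEEEproof}
In~\eqref{eq:point}, $0<\tau_i\leq1$ for $i\in\mathcal S$. The right side of~\eqref{eq:energy} is thus a positive combination of squared amplitudes at such locations, and the left side exceeds its value at $U=0$.
\end{IEEEproof}

Under Definition~\ref{def:pareto}, the placement condition in part 2 and the common local frequency in part 3 cannot simply be omitted. The following example adapts the idea in~\cite{wang} of leaving the source side unchanged.

\begin{proposition}\label{prop:counter}
Take three machines in terminal form whose buses form the path $1'$--$2'$--$3'$, with all edge weights equal to one. Let $M=D=\diag(1,3,1)$, $s=1$, and $\Cs=\{2,3\}$. Then $\Sigma$ is empty.
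\end{proposition}

\begin{IEEEproof}
Put $\varphi=-\omega^2+\jj\omega$. The equations at nodes $3$, $3'$, and $2$ give
\begin{equation}
 a_{3'}=(1+\varphi)a_3,\qquad a_{2'}=(1+2\varphi)a_3,\qquad
 a_2=\frac{1+2\varphi}{1+3\varphi}\,a_3 .
\end{equation}
Here $a_3\neq0$, since otherwise the remaining bus equations would give $a=0$. For complex $\lambda\neq0$, let $(\Delta_3,\Delta_{3'},\Delta_2)=\lambda a_3(2,1,-1)$, with $\Delta=0$ elsewhere. This vector satisfies the bus equations and the unforced equation of machine 1, so some $U\neq0$ produces it.

The angles $\phi_k=\arg(1+k\varphi)$ satisfy $0<\phi_1<\phi_2<\phi_3<\pi$. Relative to $\lambda$, the three nonzero ratios $\Delta_i/a_i$ have phases $0$, $-\phi_1$, and $\phi_3-\phi_2-\pi$. All lie in $(-\pi,0]$, so a suitable $\lambda$ makes their real parts negative. Lemma~\ref{lem:test} completes the proof.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

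We evaluate the formulas for the linear model of the 6-bus benchmark in~\cite{wang}; no new simulation is involved. This 60 Hz system is in terminal form, with the source at machine 1. Its reduced weights are $w_{12}=0.716480$, $w_{13}=0.449909$, and $w_{23}=0.696861$. Table~\ref{tab:data} lists the published machine data and the ratios derived from $m_i=2H_i/(120\pi)$, $d_i=D_{g,i}/(120\pi)$.

\begin{table}[ht]
\caption{Machine Data of the 6-Bus Benchmark}
\label{tab:data}
\centering
\begin{tabular}{cccccc}
\hline
$i$ & $H_i$ (s) & $D_{g,i}$ & $1/\kappa_i$ (p.u.) & $\gamma_i$ (s$^{-1}$) & $\omega_i^2$ (s$^{-2}$)\\
\hline
1 & 6.0 & 1.6 & 0.35 & 0.133 & 89.8\\
2 & 3.2 & 1.3 & 0.18 & 0.203 & 327.2\\
3 & 6.4 & 6.8 & 0.25 & 0.531 & 117.8\\
\hline
\end{tabular}
\end{table}

\subsection{One Actuator}
Here $\nu\approx9.12$ rad/s. For either actuator, Theorem~\ref{thm:main} places an infeasible frequency below 2.6 Hz. The right side of~\eqref{eq:threshold} is about $826$ s$^{-2}$, so every frequency above 4.6 Hz is infeasible. The latter statement remains true for any connected bus network joining these three machines.

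\subsection{Two Actuators}
Let $\Cs=\{2,3\}$. By~\eqref{eq:terminal}, $T=I-\diag(1/\kappa_i)L$, which gives
\begin{equation}
 t_{2'}\approx(0.746,\,0.125),\qquad t_{3'}\approx(0.174,\,0.713),\qquad
 g\approx(1.187,\,0.563)\approx1.47\,t_{2'}+0.53\,t_{3'} .
\end{equation}
Thus $g$ is interior to $\mathcal K$. The two coordinated actuators achieve a Pareto improvement at 1.157 Hz in~\cite{wang}, but by Theorem~\ref{thm:cone} they cannot do so at any sufficiently high frequency.

\section{Discussion}\label{sec:discussion}
\subsection{Implications for Damping Control}
In a lightly damped grid, Theorem~\ref{thm:main} places the single-actuator limitation on the scale of the nodal swing frequencies. At a crossing it is also not a consequence of the strictness of the Pareto criterion, because by~\eqref{eq:pyth} every nonzero input increases the total dissipated power.

For several actuators, the choice of monitored nodes matters. Well above its local frequency, an unforced machine swings almost in opposition to its terminal. Lowering the amplitudes of the actuated machines then tends to raise those of the buses. Theorem~\ref{thm:cone} shows when differences in damping ratios allow a controller to avoid this conflict, and Theorem~\ref{thm:multi} bounds what it can gain in terminal form.

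\subsection{Limitations and Open Questions}
All results concern the lossless linear swing model, which loses accuracy at high frequencies. The thresholds in Theorem~\ref{thm:cone} and in parts 1 and 2 of Theorem~\ref{thm:multi} depend on the network and are not estimated here. The band statements in Theorem~\ref{thm:main} exclude a null set of parameters and give no lower bound on the width. We have not determined the optimal constants in its part 2, or the general behavior when $g$ lies on the boundary of $\mathcal K$.

\section{Conclusion}\label{sec:conclusion}
In every linear swing network considered here, a single actuator away from the source cannot achieve a Pareto improvement at some frequency below $\sqrt3(\nu+\gamma/2)$. Outside the bridge case, it fails on a band for almost all inertias and dampings. In terminal form it fails on an explicit half-line, and any number of unshielded actuators with sufficiently close damping ratios fail on some half-line as well. Additional actuators therefore do not by themselves remove the limitation.

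\appendices
\section{Proof of the Comparison Lemma}\label{app:compare}
If $Q(p)x=0$ with $x\neq0$, then
\begin{equation}
 (x^*Mx)p^2+(x^*Dx)p+x^*Lx=0 .
\end{equation}
The first two coefficients are positive and the third is nonnegative, so $p=0$ or $\Rea p<0$. By the matrix-tree theorem, all entries of $\adj L$ equal the same number $\mu>0$. Hence $\det Q(p)=p\,\mu\sum_id_i+O(p^2)$ near zero. The cofactor formula shows that $f$ is regular at zero, with $f(0)=1/\sum_id_i>0$.

For the estimate we use the walk expansion, which also appears in~\cite[App.~A]{wang}. Since $Q_{ii}(\sigma)>L_{ii}=\sum_{k\neq i}w_{ik}$, both $Q(\sigma)$ and $Q(p)$ are strictly diagonally dominant. Their Neumann series about the diagonal converge absolutely and give
\begin{equation}
 h_{sc}(p)=\sum_{s=i_0,i_1,\ldots,i_k=c}
 \frac{w_{i_0i_1}\cdots w_{i_{k-1}i_k}}{Q_{i_0i_0}(p)\cdots Q_{i_ki_k}(p)},
\end{equation}
where the sum runs over all walks from $s$ to $c$ in the reduced network. At $\sigma$, every term is positive. Each denominator has at least $\ell+1$ factors, so termwise comparison proves~\eqref{eq:compare}. For large $|p|$, one may take $\vartheta$ proportional to $|p|^2$, which gives the decay of $f$. This proves Lemma~\ref{lem:compare}.

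\section{Proof of Generic Nondegeneracy}\label{app:generic}
We use three standard facts about semialgebraic sets~\cite{bcr}. A semialgebraic subset of $\mathbb R^N$ with empty interior has dimension less than $N$, and any semialgebraic set of dimension less than $N$ is null. Projection does not increase dimension. A set whose projection has dimension at most $N_1$ and whose fibers have dimension at most $N_2$ has dimension at most $N_1+N_2$.

Fix the off-diagonal entries of $Q$, and regard its diagonal $\zeta=(\zeta_i)$ as a free point of $\mathbb H^n$, where $\mathbb H$ is the open upper half-plane. All principal submatrices have positive definite imaginary part and are nonsingular. Thus $h_{sc}$ and $W$ are rational functions of $\zeta$ that are holomorphic on $\mathbb H^n$.

The function $W$ depends only on $\zeta_\J$, and it is not constant. Indeed, for large real $\zeta_\J$, the walk expansion of $Q_{\J\J}^{-1}$ and the assumed path give $W>w_{sc}$, whereas $W\to w_{sc}$ as all these entries tend to infinity.

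Let $E\subset\mathbb H^n$ be the semialgebraic set on which $h_{sc}$ and $W$ are both real. Its part with $W=0$ lies in a complex hypersurface and has real dimension at most $2n-2$. On the remaining part, $AB$ is real by~\eqref{eq:twoport}. By the open mapping theorem, the set of $\zeta_\J$ with $W$ real has empty interior, and hence dimension at most $2(n-2)-1$. For fixed $\zeta_\J$, the numbers $A$ and $B$ are translates of $\zeta_s$ and $\zeta_c$, so the condition $AB\in\mathbb R$ leaves a set of dimension at most 3. Therefore $\dim E\leq2n-2$.

For each $\omega>0$, the map $(M,D)\mapsto\zeta$ given by $\zeta_i=L_{ii}-m_i\omega^2+\jj\omega d_i$ is affine and injective. The triples $(M,D,\omega)$ with $\zeta\in E$ thus form a semialgebraic set of dimension at most $2n-1$. Its projection to the $2n$-dimensional space of $(M,D)$ is null, which proves Lemma~\ref{lem:generic}.

\end{document}
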